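# A Sharp Collocation Threshold for Wide Physics-Informed Random Feature Networks on High-Frequency Plane Waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many random collocation points a very wide physics-informed random feature network needs at high frequency. The setting is a homogeneous constant-coefficient PDE in a box $\Omega\subset\mathbb R^d$, $d\ge2$, whose solution is a finite sum of plane waves with frequencies proportional to $k$. The features have Gaussian frequencies with standard deviations $k\sigma_i$. Boundary data are imposed on a fine grid, and the equation at $M\le k^d(\log k)^{O(1)}$ independent uniform points. As $k\to\infty$, there is an all-or-nothing transition at
$$M_*=\frac{|\Omega|\,\sigma_1\cdots\sigma_d}{\Gamma(1+d/2)}\;k^d\Big(\frac{\log k}{\pi}\Big)^{d/2}.$$
Below $(1-\varepsilon)M_*$, the minimum-norm network satisfies every constraint and yet tends to the zero function in $L^2$. Above $(1+\varepsilon)M_*$, its relative error tends to zero for the transport, wave and impedance Helmholtz equations. The same transition holds for penalized training and gradient flow when the penalty weight or training time is large enough. Truncating the Gaussian removes the logarithm, for a large enough polynomial weight or time, and we find the exact threshold in that case too.

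## 1. Introduction

Physics-informed solvers learn the solution of a PDE from its initial and boundary data and from the equation at finitely many collocation points. They have a well-documented failure: the trained model fits the data and has a small residual, but is nearly zero away from the boundary [7, 10, 13]. Non-convex training makes the cause hard to isolate.

Chen, Liao and Zhong [4] study physics-informed random feature networks (PIRFNs), whose training is convex for linear equations. They use products of Gaussian Fourier features with separate spatial and temporal scales, and test them on transport, wave and Helmholtz problems. Their theory shows that accurate coefficients exist. They leave open the effects of finite collocation, of optimization, of selecting the solution of minimal norm, and of the frequency distribution.

We settle these questions for plane-wave solutions in a box, in the limit of large width and high frequency $k$. The precise setting is given in Section 2. Our contributions are as follows.

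- **(I)** For every constant-coefficient equation, Gaussian features collapse to zero with fewer than $(1-\varepsilon)M_*$ uniform random points. No penalty weight or gradient flow time prevents this.
- **(II)** For the transport, wave and impedance Helmholtz equations, $(1+\varepsilon)M_*$ points suffice. This holds for the minimum-norm solution, and for any weight or time of at least $k^{2+\varepsilon}$ in the normalization of Section 2.3.
- **(III)** For truncated Gaussian features on the same three problems, with a large enough polynomial weight or time, the sharp threshold is an explicit multiple of $k^d$.

Both thresholds follow one rule. The number of points must exceed the Nyquist count of all frequencies at which the feature density is at least $k^{-2}$ times its maximum. Heuristically, switching a wave off over $k$ wavelengths creates a residual of size $1/k$. Frequencies of density above $k^{-2}$ can cancel that residual at the collocation points at little cost in norm, provided there are enough of them. The collocation budget is therefore set by the far tail of the frequency distribution.

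Section 2 describes the model. Section 3 states and proves the results, and Section 4 discusses their scope. Appendix A lists the inequalities we quote.

### 1.1 Related Work

Random features were introduced in [20]. At infinite width, minimum-norm PIRFNs are the kernel solvers of [6], for which [2] gives error bounds in terms of the fill distance. Ming and Yu [18] prove spectral approximation rates for random features, and Linghu and Wang [14] design collocation measures adapted to the features.

The closest general theory is that of Chen, Luo and Peng [5]. They bound the worst-case residual over a kernel ball from above and below by eigenvalues whose indices have order $M/\log M$ and $M$. Our bounds concern the error for a given solution, and they match in the leading constant of $M$. In particular, a worst-case residual bound does not show that a solver returns zero.

Collapse under sparse collocation was observed by Leiteritz and Pflüger [13] and described as propagation failure in [7]. Molina et al. [19] adapt the frequency distribution to the operator. The need for more points per wavelength as $k$ grows is known as the pollution effect for finite and boundary elements [1, 9]. The saturation error of Gaussian approximation on lattices [16] suggests a logarithmic effect here.

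Several tools are borrowed. The dimension count goes back to Landau [11], and the chain rule for log-determinants is standard for Gaussian processes [21]. Adding a small independent sample is the sprinkling method of random graph theory. The normalization in Lemma 3.6 is a diagonal form of Forster's scaling [8]. Lemma 3.5 is an elementary version of the reflection laws of semiclassical analysis [17].

### 1.2 Notation

We write $n=\log k$ and $\mathsf D=-i\nabla$. Constants $c,C>0$ do not depend on $k$ and may change from line to line. "W.h.p." means with probability tending to one as $k\to\infty$. A quantity is *negligible* if it is $O(e^{-k^c})$. The *spectrum* of $f$ is the support of $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. For a set, $|\cdot|$ denotes volume or cardinality.

Fix a real function $\phi$ whose Fourier transform is nonnegative, supported in the unit ball and equal to $1$ near $0$, with $|\partial^\gamma\phi(x)|\le C_\gamma e^{-|x|^{1/2}}$. A Gevrey cutoff provides one. Put $\phi_h(x)=h^d\phi(hx)$.

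## 2. Background

### 2.1 Reproducing Kernel Hilbert Space and Random Features

Let $\Omega=\prod_{i=1}^d(0,L_i)$ with $d\ge2$. For evolution equations the last coordinate is time. We dilate by $k$, so that the domain becomes $\Omega_k=k\Omega$, while the equation, the solution and the features no longer depend on $k$. Write $\|\cdot\|_k$ for the norm of $L^2(\Omega_k)$.

Fix $\sigma_1,\dots,\sigma_d>0$. *Gaussian features* have frequency density proportional to
$$\rho(\xi)=\exp\Big(-\tfrac12\sum_i\xi_i^2/\sigma_i^2\Big).$$
For *truncated features*, $\rho$ is multiplied by the indicator of a fixed closed box $S$, centered at $0$ and parallel to the axes. The kernel $K$ and the norm of its reproducing kernel Hilbert space $\mathcal H$ are
$$K(x)=(2\pi)^{-d}\int\rho(\xi)e^{i\xi\cdot x}d\xi,\qquad \|v\|_{\mathcal H}^2=(2\pi)^{-d}\int\frac{|\hat v|^2}{\rho}\ \ge\ \|v\|_{L^2}^2 .$$
Writing a point as $(x,t)\in\mathbb R^{d-1}\times\mathbb R$, the product network of [4] is
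$$v_{\mathbf c}(x,t)=\frac{2K(0)^{1/2}}{\sqrt{N_xN_t}}\sum_{i\le N_x}\sum_{j\le N_t}c_{ij}\cos(\omega_i\cdot x+b_i)\cos(\tau_jt+b_j').\tag{2.1}$$
The frequencies are drawn independently from the two marginals of $\rho$, the phases are uniform, and we allow complex coefficients. At infinite width, $|\mathbf c|$ is replaced by $\|v\|_{\mathcal H}$. We work in $\mathcal H$ until Section 3.5.

### 2.2 The PDE Problems

Let $\mathcal P=p(\mathsf D)$ for a nonconstant polynomial $p$. The exact solution is a fixed nonzero finite sum
$$u(x)=\sum_lu_le^{i\xi_l\cdot x},\qquad \xi_l\in\mathbb R^d\setminus\{0\},\quad p(\xi_l)=0,$$
so that $\|u\|_k^2\asymp k^d$. For truncated features we assume that each $\xi_l$ is interior to $S$.

The problem is $\mathcal Pv=0$ in $\Omega_k$ and $\mathcal Bv=\mathcal Bu$ on $\partial\Omega_k$. On each face, $\mathcal B$ is a fixed finite list, possibly empty, of constant-coefficient differential operators and differences of values across opposite faces. The three *benchmarks* are:

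- **Transport:** $\mathcal P=-i(\partial_t+\mathbf v\cdot\nabla_x)$ with $\mathbf v\in\mathbb R^{d-1}$. The data are the values at $t=0$ and the differences across opposite lateral faces.
- **Wave:** $\mathcal P=\partial_t^2-v_0^2\Delta_x$ with $v_0>0$. The data are Cauchy data at $t=0$ and lateral Dirichlet data.
- **Helmholtz:** $\mathcal P=-\Delta-1$, with the impedance operator $\mathcal B=\partial_\nu-i$ on every face.

### 2.3 Physics-Informed Training

Fix $C_0>3$. The interior set $X$ consists of $M\le k^dn^{C_0}$ independent uniform points of $\Omega_k$. The boundary set $Y$ consists of the boundary nodes of a uniform tensor grid with mesh widths in $[n^{-C_0},n^{-3}]$. Thus $|Y|=k^{d-1+o(1)}$.

Let $\mathcal Av$ list the values of $\mathcal Pv$ on $X$ and of $\mathcal Bv$ on $Y$, and put $\mathbf y=\mathcal Au$. We write $u^\sharp$ for any of the following:

- the minimizer of $\|v\|_{\mathcal H}^2+\lambda|\mathcal Av-\mathbf y|^2$;
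- the gradient flow of $\frac12|\mathcal Av-\mathbf y|^2$ in $\mathcal H$, started at $0$, at time $\lambda$;
- for Gaussian features and $\lambda=\infty$, the minimum-norm solution of $\mathcal Av=\mathbf y$.

For finite $\lambda$ we have $u^\sharp=\mathcal A^*\varphi(\mathcal A\mathcal A^*)\mathbf y$, with $\varphi(s)=\lambda/(1+\lambda s)$ or $\varphi(s)=(1-e^{-\lambda s})/s$. In both cases
$$0\le s\varphi\le1,\qquad s\varphi^2\le\lambda,\qquad \lambda s(1-s\varphi)^2\le1.$$
Splitting $\mathbf y=\mathcal Av+\mathcal A(u-v)$ gives, for every $v\in\mathcal H$,
$$\max\big\{\|u^\sharp\|_{\mathcal H},\ \sqrt\lambda\,|\mathcal A(u^\sharp-u)|\big\}\le\|v\|_{\mathcal H}+\sqrt\lambda\,|\mathcal A(v-u)|.\tag{2.2}$$
This also holds for $\lambda=\infty$, with $\infty\cdot0=0$. The next lemma lets us remove very small constraint errors.

**Lemma 2.1.** *For Gaussian features there is $A\ge2$ such that, w.h.p., for every smooth $w$ there is $v\in\mathcal H$ with $\mathcal Av=\mathcal Aw$ and $\|v\|_{\mathcal H}\le e^{n^A}|\mathcal Aw|$.*

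*Proof.* The constraints split into linear systems of finitely many fixed types, each involving derivatives up to a fixed order $m$ at no more than $2^d$ points. It therefore suffices to interpolate bounded $m$-jets on $Z=X\cup Y$ with norm at most $e^{n^C}$.

W.h.p. $Z$ is $k^{-3}$-separated and has at most $n^C$ points in each unit ball. Greedy coloring splits it into $n^C$ classes, each $1$-separated.

Fix $z\in Z$ and a class $Z'$. At most one point $z'\in Z'\setminus\{z\}$ has $|z'-z|<1/2$. On the $\frac12$-separated set $(Z'\cup\{z\})\setminus\{z'\}$, the matrix $\phi(H(x-x'))$ is uniformly diagonally dominant for a large constant $H$. Hence some function of size and bandwidth $O(1)$ equals $1$ at $z$ and vanishes on the rest of that set. If $z'$ exists, multiply this function by
$$\frac{\sin\big((x-z')\cdot(z-z')/|z-z'|\big)}{\sin|z-z'|}.$$

Take the product over all classes and raise it to the power $m+1$. The result equals $1$ at $z$, has zero $m$-jet on $Z\setminus\{z\}$, has bandwidth $n^C$ and is bounded by $e^{n^C}$. Multiplying by $\phi(x-z)$ and by a polynomial in $x-z$ of degree $m$, with coefficients at most $e^{n^C}$, produces any bounded jet at $z$. The resulting function has $\mathcal H$-norm at most $e^{n^C}$. Now sum over $z$. ∎

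Call $v$ *almost feasible* if $|\mathcal A(v-u)|\le e^{-n^A}$. For Gaussian features with any $\lambda$, and for truncated features with $\lambda=k^b$ and $b$ fixed, we conclude that w.h.p.
$$\max\big\{\|u^\sharp\|_{\mathcal H},\ \sqrt\lambda\,|\mathcal A(u^\sharp-u)|\big\}\le\|v\|_{\mathcal H}+1\quad\text{for every almost feasible }v.\tag{2.3}$$

## 3. Main Results

### 3.1 The Collocation Threshold

Define
$$M_*=(2\pi)^{-d}\,|\Omega_k|\,\big|\{\xi:\rho(\xi)\ge k^{-2}\}\big|.$$
For Gaussian features this is the number in the abstract. For truncated features and large $k$, it equals $(2\pi)^{-d}|\Omega||S|k^d$.

**Theorem 3.1 (Gaussian features).** *In the setting of Section 2, fix $\theta>0$.*

*(i) Suppose $\theta<1$ and $M\le\theta M_*$. For any $\mathcal P$, $\mathcal B$ and $\varepsilon>0$, w.h.p.*
$$\|u^\sharp\|_k^2\le k^{-1+\theta^{2/d}+\varepsilon}\,\|u\|_k^2\qquad\text{for all }\lambda\in(0,\infty].$$

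*(ii) Suppose $\theta>1$ and $M\ge\theta M_*$. For each benchmark and each $b>2$,*
$$\sup_{k^b\le\lambda\le\infty}\frac{\|u^\sharp-u\|_k}{\|u\|_k}\to0\quad\text{in probability}.$$

**Theorem 3.2 (Truncated features).** *In the setting of Section 2, fix $\theta,b>0$ and let $\lambda=k^b$.*

*(i) Suppose $\theta<1$ and $M\le\theta M_*$. For any $\mathcal P$, $\mathcal B$ and $\varepsilon>0$, w.h.p. $\|u^\sharp\|_k^2\le k^{-1+\varepsilon}\|u\|_k^2$.*

*(ii) Suppose $\theta>1$, $M\ge\theta M_*$ and $b>\max\{2,\theta/(\theta-1)\}$. For each benchmark, $\|u^\sharp-u\|_k/\|u\|_k\to0$ in probability.*

We prove the two theorems together, using *sampling coordinates*. These are $\sqrt n\,\sigma_ix_i$ for Gaussian features, so that $\rho$ becomes $e^{-n|\xi|^2/2}$. For truncated features they are the original coordinates. The change affects norms and volumes only by powers of $n$.

In these coordinates $\{\rho\ge k^{-2}\}$ is a fixed set $S_*$, namely the ball of radius $2$ or the box $S$. Write $\Omega'$ for the domain and put $s_*=(2\pi)^{-d}|S_*|$, so that $M_*=s_*|\Omega'|$.

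We compare $X$ with a Poisson process by drawing both from one sequence of uniform points. If $M\ge\theta M_*$, then $X$ w.h.p. contains a Poisson process on $\Omega'$ of any fixed intensity below $\theta s_*$. If $M\le\theta M_*$, then $X$ is w.h.p. contained in one of any fixed intensity above $\theta s_*$.

### 3.2 Sampling at the Nyquist Density

Let $U$ be either $a|\xi|^2$ with $a>0$, or zero on a compact set of positive volume and $+\infty$ elsewhere. Fix $b>0$ and put
$$\|f\|_U^2=(2\pi)^{-d}\int|\hat f|^2e^{nU},\qquad \eta=e^{-bn},$$
$$s_0=(2\pi)^{-d}|\{U\le b\}|,\qquad s_1=(2\pi)^{-d}\int(b-U)_+ .$$
For a finite set $Z$, define
$$V(x|Z)=\sup\Big\{|f(x)|^2:\ \|f\|_U^2+\eta^{-1}\sum_{z\in Z}|f(z)|^2\le1\Big\}.$$
This is the posterior variance of the Gaussian process with spectral density $e^{-nU}$, observed on $Z$ with noise variance $\eta$. It decreases as $Z$ grows.

**Lemma 3.3.** *Let $\Xi$ be a Poisson process of intensity $\mu>s_0$. Put $W=n^{5/4}$ and*
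$$\gamma_0=b,\qquad\gamma_1=b-s_1/\mu,\qquad Q_0=[-2W,2W]^d,\qquad Q_1=Q_0\cap\{x_1>0\}.$$
*For every $\varepsilon>0$ and large $n$, with probability at least $1-e^{-n^{4/3}}$,*
$$\sup_{x\in[0,1]^d}V(x|\Xi\cap Q_j)\le e^{-(\gamma_j-\varepsilon)n},\qquad j=0,1.$$

*Proof.* Split $\Xi$ into independent processes $\Xi'$ and $\Xi''$ of intensities $\mu'$ and $\mu-\mu'$. Choose $\mu'\in(s_0,\mu)$ so that $s_1/\mu'<s_1/\mu+\varepsilon$.

*Step 1: counting dimensions.* Let $Z=\Xi'\cap[0,W]^d$, with kernel matrix $\mathbf K$. Fix $\beta>0$. Take a cutoff $\chi$ that equals $1$ on $[0,1]^d$, is supported inside a cube of side $1+\beta$, and satisfies $|\hat\chi(\zeta)|\le Ce^{-|\zeta|^{9/10}}$. The Fourier series of $\chi(x/W)e^{i\xi\cdot x}$ gives, on $[0,W]^d$,
$$e^{i\xi\cdot x}=\sum_\omega c_\omega(\xi)e^{i\omega\cdot x},\qquad |c_\omega(\xi)|\le Ce^{-(W|\xi-\omega|)^{9/10}},\qquad\omega\in\tfrac{2\pi}{(1+\beta)W}\mathbb Z^d.$$
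Since $\sum_\omega|c_\omega|\le C$, the Cauchy–Schwarz inequality yields $\mathbf K\preceq\sum_\omega\kappa_\omega\mathbf e_\omega\mathbf e_\omega^*$. Here $\mathbf e_\omega=(e^{i\omega\cdot z})_{z\in Z}$ and
$$\kappa_\omega=C\int|c_\omega|e^{-nU}\le C\exp\Big(-n\inf_{|\xi-\omega|\le\beta}U(\xi)\Big)+\kappa'_\omega,\qquad\sum_\omega\kappa_\omega'\le e^{-n^{11/10}}.$$

If $g$ is increasing and concave with $g(0)=0$, then $\operatorname{tr}g$ is monotone and subadditive on positive semidefinite matrices. With Jensen's inequality this gives
$$\mathbb E\operatorname{tr}g(\mathbf K/\eta)\le\sum_\omega g(\mu'W^d\kappa_\omega/\eta).$$
Take $g(s)=s/(1+s)$ and $g(s)=\log(1+s)$, count lattice points, and let $\beta\to0$ after $n\to\infty$. We obtain
$$\mathbb E\operatorname{tr}\mathbf K(\mathbf K+\eta)^{-1}\le(s_0+o(1))W^d,\qquad \mathbb E\log\det(\mathbf I+\mathbf K/\eta)\le(s_1+o(1))nW^d.$$

*Step 2: the bound at one point, with positive probability.* Schur complements give
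$$\operatorname{tr}\mathbf K(\mathbf K+\eta)^{-1}=\sum_{z\in Z}\frac{V(z|Z\setminus z)}{\eta+V(z|Z\setminus z)},$$
$$\log\det(\mathbf I+\mathbf K/\eta)=\sum_{z\in Z}\log\big(1+V(z|Z\cap\{x_1>z_1\})/\eta\big).$$
Let $V_0=V(0|\Xi'\cap[-W,W]^d)$, and define $V_1$ in the same way using only the points with $x_1>0$. The Mecke formula (A.1), stationarity and monotonicity imply
$$\mu'\,\mathbb E\frac{V_0}{\eta+V_0}\le s_0+o(1),\qquad \mu'\,\mathbb E\log(1+V_1/\eta)\le(s_1+o(1))n.$$
By Markov's inequality and the choice of $\mu'$, there is $c_0\in(0,1/2)$ such that
$$\mathbb P\big(V_j\le e^{-(\gamma_j-\varepsilon)n}\big)\ge2c_0,\qquad j=0,1.\tag{3.1}$$

*Step 3: from a subset to a cube.* Let $E=[0,\delta n]^d$. We claim that, for small fixed $\delta$, every finite $Z$ and every $E'\subset E$ with $|E'|\ge c_0|E|$ satisfy
$$\sup_EV(\cdot|Z)\le e^{\varepsilon n}\max\Big\{\eta,\ \sup_{E'}V(\cdot|Z)\Big\}.\tag{3.2}$$
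If $\|f\|_U\le1$, then $f$ is entire and $|f(z)|\le e^{Cn}$ for $|\operatorname{Im}z|\le n$. Choose $r=\lceil\varepsilon'n\rceil$ with $\varepsilon'>0$ so small that $(4d/c_0)^r\le e^{\varepsilon n/3}$. On $E$, the Taylor polynomial of degree $r$ approximates $f$ within $2e^{Cn}(\sqrt d\,\delta)^r$. This is at most $\sqrt\eta$ for small $\delta$. Applying the Remez inequality (A.3) to that polynomial proves (3.2).

Now fix $j$ and let $Z=\Xi'\cap Q_j$. By (3.1), each $x\in E$ satisfies $V(x|Z)\le e^{-(\gamma_j-\varepsilon)n}$ with probability at least $2c_0$. So, with probability at least $c_0$, such points fill a fraction at least $c_0$ of $E$. Hence
$$\mathbb P\Big(\sup_EV(\cdot|Z)\le\tau\Big)\ge c_0,\qquad\tau=e^{-(\gamma_j-2\varepsilon)n}\ge\eta.\tag{3.3}$$

*Step 4: raising the probability.* Let $T=\lfloor(\mu-\mu')|E|/2\rfloor\asymp n^d$, and let $C_Z$ be the posterior covariance. Define
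$$G(Z)=\sup_{z_1,\dots,z_T\in E}\log\det\big(\mathbf I+\tau^{-1}[C_Z(z_i,z_{i'})]\big).$$
Adding a point to $Z$ subtracts a positive semidefinite matrix of rank at most one. By eigenvalue interlacing, $G$ changes by at most $Cn$. Thus (A.2) gives
$$\mathbb P\big(|G-\mathbb EG|>\varepsilon nT/10\big)\le2e^{-cT^2/W^d}\le 2e^{-cn^{3/2}},$$
where the last step uses $d\ge2$. On the event in (3.3), Hadamard's inequality gives $G\le T\log2$. Therefore $G<\varepsilon nT/3$ except with probability $2e^{-cn^{3/2}}$.

Except with probability $e^{-cT}$, the process $\Xi''$ supplies $T$ independent uniform points $z_1,\dots,z_T$ of $E$. Put $V^{(i)}=V(\cdot|Z\cup\{z_1,\dots,z_i\})$. The chain rule for determinants and $\tau\ge\eta$ give
$$G(Z)\ge\sum_{i=1}^T\log\big(1+V^{(i-1)}(z_i)/\tau\big).$$
As long as $\sup_EV^{(i-1)}>\tau e^{2\varepsilon n}$, (3.2) shows that the $i$-th term exceeds $\varepsilon n$ with conditional probability at least $1/2$. So, except with probability $e^{-cT}$, either $G\ge\varepsilon nT/3$ or $\sup_EV^{(T)}\le\tau e^{2\varepsilon n}$. This proves the lemma with $4\varepsilon$ in place of $\varepsilon$. ∎

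Let $\Omega_j'$ be the set of points of $\Omega'$ that lie within distance $n^2$ of at most $j$ faces.

**Corollary 3.4.** *Under the same assumptions, w.h.p., for all $f$ and $j=0,1$,*
$$\int_{\Omega'_j}|f|^2\le k^{-\gamma_j+\varepsilon}\Big(\|f\|_U^2+k^b\sum_{z\in\Xi\cap\Omega'}|f(z)|^2\Big).$$

*Proof.* Form $U'$ by slightly decreasing $a$, or by replacing the compact set with a small closed neighborhood. This changes $s_0$ and $s_1$ as little as we wish. Apply Lemma 3.3 for $U'$ to $e^{O(n)}$ unit cubes covering $\Omega_j'$, using inward half-cubes near a face. A union bound gives $V(x|\Xi\cap\Omega')\le k^{-\gamma_j+\varepsilon/2}$ on $\Omega_j'$.

Apply this bound to $f_x=f\,\phi((\cdot-x)/n)/\phi(0)$, which agrees with $f$ at $x$, and integrate in $x$. By Plancherel's theorem, $\int\|f_x\|_{U'}^2dx\le Cn^d\|f\|_U^2$. Also $\int|f_x(z)|^2dx=Cn^d|f(z)|^2$. ∎

### 3.3 Convergence Above the Threshold

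We first show that a small residual forces the error to vanish along rays. Let $\mathcal P_k$ and $\mathcal B_k$ be the operators transferred to $\Omega$, so that $\mathcal P_k=p(\mathsf D/k)$. An *edge* is the intersection of two adjacent faces.

**Lemma 3.5.** *For a benchmark, suppose that smooth functions $v_k$ satisfy*
$$\|v_k\|_{L^2(\Omega)}=O(1),\qquad\|v_k\|_{L^2(\partial\Omega)}=o(k),\qquad\|\mathcal B_kv_k\|_{L^2(\partial\Omega)}\to0.$$
*Suppose also that $k\|\mathcal P_kv_k\|_{L^1(F)}\to0$ for every compact $F\subset\overline\Omega$ avoiding the edges. Then $e^{-ik\xi\cdot x}v_k\rightharpoonup0$ in $L^2(\Omega)$ for every real $\xi\ne0$ with $p(\xi)=0$.*

*Proof.* Let $\mathcal Z=\{\xi\}$ for transport. Otherwise let $\mathcal Z$ consist of all coordinatewise sign changes of $\xi$. Pass to a subsequence along which $e^{-ik\zeta\cdot x}v_k\rightharpoonup a_\zeta$ for all $\zeta\in\mathcal Z$, and the phases $e^{ik\xi_iL_i}$ converge.

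For $z=\psi e^{ik\zeta\cdot x}$ with $\psi$ real and smooth,
$$k\mathcal P_kz=-i(\nabla p(\zeta)\cdot\nabla\psi)e^{ik\zeta\cdot x}+O(1/k).$$
Testing with compactly supported $\psi$ gives $\nabla p(\zeta)\cdot\nabla a_\zeta=0$. Thus $a_\zeta$ is constant on almost every chord in the direction $\nabla p(\zeta)$, and it has a trace on each transversal face.

For transport, the divergence theorem shows that $e^{-ik\xi\cdot x}v_k\to a_\xi$ as distributions on these faces. Hence $a_\xi=0$ at $t=0$, and $|a_\xi|$ agrees across opposite transversal lateral faces. Following rays back to $t=0$ gives $a_\xi=0$.

In the other cases $p=\sum_i\alpha_i\xi_i^2-\alpha_0$. Consider the face $x_1=0$, with $\zeta_1\ne0$, and take $\psi$ supported near an interior point of that face. Green's formula reads
$$k\int_\Omega\big(\bar z\,\mathcal P_kv_k-v_k\overline{\mathcal P_kz}\big)=\frac{\alpha_1}{k}\int_{x_1=0}(\bar z\,\partial_1v_k-v_k\,\partial_1\bar z).$$
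The left side tends to $2i\alpha_1\zeta_1\int_{x_1=0}a_\zeta\psi$. On the right, the term containing $\partial_1\psi$ tends to zero. So, as distributions on the face,
$$e^{-ik\zeta\cdot x}(k^{-1}\partial_1v_k+i\zeta_1v_k)\to2i\zeta_1a_\zeta .$$
Combining this with the same statement for the reflected frequency $\zeta'$ gives
$$e^{-ik\zeta\cdot x}v_k\to a_\zeta+a_{\zeta'},\qquad e^{-ik\zeta\cdot x}k^{-1}\partial_1v_k\to i\zeta_1(a_\zeta-a_{\zeta'}).$$
The other faces give the same relations, up to a unimodular factor on $a_{\zeta'}$.

For the wave equation $\zeta_d\neq0$, so the Cauchy data force every $a_\zeta$ to vanish at $t=0$. The Dirichlet data give $|a_{\zeta'}|=|a_\zeta|$ at each reflection. Almost every ray reaches $t=0$ after finitely many reflections without meeting an edge. Hence all $a_\zeta$ vanish.

For Helmholtz, if $\zeta\cdot\nu>0$, the boundary condition gives
$$|a_{\zeta'}|=\frac{1-\zeta\cdot\nu}{1+\zeta\cdot\nu}\,|a_\zeta|.$$
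The billiard flow preserves measure on $\Omega\times\mathcal Z$, and almost every ray reflects within a fixed time. Therefore $\sum\|a_\zeta\|_2^2\le(1-c)\sum\|a_\zeta\|_2^2$, and again all $a_\zeta$ vanish. ∎

**Proof of Theorems 3.1(ii) and 3.2(ii).**

*Step 1: the norm.* Let $\chi$ be the convolution of $\phi_{k^{-1/4}}$ with the indicator of the $\sqrt k$-neighborhood of $\Omega_k$. On $\overline{\Omega_k}$, the function $\chi-1$ and its derivatives are negligible. So $\tilde u=\chi u$ is almost feasible, and $\|\tilde u\|_{\mathcal H}^2\le Ck^d$. Put $w=u^\sharp-\tilde u$. By (2.3),
$$\|u^\sharp\|_{\mathcal H}\le\|\tilde u\|_{\mathcal H}+1,\qquad \|w\|_{\mathcal H}^2+k^b|\mathcal Aw|^2\le Ck^d.\tag{3.4}$$

*Step 2: the interior residual.* Choose $\mu\in(s_*,\theta s_*)$. For Gaussian features, take $U=a|\xi|^2$ with $a<1/2$ close to $1/2$, and decrease $b$ to a value just above $2$, so that $s_0<\mu$. Then $s_1=2bs_0/(d+2)$, and
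$$\gamma_1>\frac{bd}{d+2}>1.$$
For truncated features, take $U=0$ on $S$. Then $\gamma_1=b(1-s_*/\mu)$, which exceeds $1$ when $\mu$ is close to $\theta s_*$.

In both cases $\gamma_0>2$ and $\|\mathcal Pw\|_U\le n^C\|w\|_{\mathcal H}$. Corollary 3.4 and (3.4) give
$$\int_{\Omega_0'}|\mathcal Pw|^2\le k^{d-2-c},\qquad\int_{\Omega_1'}|\mathcal Pw|^2\le k^{d-1-c}.$$
Since $|\Omega'_0|\le n^Ck^d$ and $|\Omega_1'\setminus\Omega_0'|\le n^Ck^{d-1}$, the Cauchy–Schwarz inequality yields
$$\int_{\Omega_1'}|\mathcal Pw|\le k^{d-1-c}.\tag{3.5}$$

*Step 3: the boundary residual.* Return to $\Omega_k$. Divide each face into boxes of size about $1$, made of grid cells. Directional derivatives of $\mathcal Bw$ of order $r$ are at most $C^{r+1}\sqrt{r!}\,\|w\|_{\mathcal H}$. So, on each box, $\mathcal Bw$ is within $k^{-1}$ of a polynomial of degree $\lceil n\rceil$.

By Markov's inequality for polynomials, the gradient of that polynomial is at most $Cn^2$ times its supremum. The mesh width is at most $n^{-3}$, so the supremum is at most twice the maximum over the nodes. Summing over the boxes and using (3.4) gives
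$$\int_{\partial\Omega_k}|\mathcal Bw|^2\le Ck^{d-2}.\tag{3.6}$$

*Step 4: from weak to strong convergence.* The trace theorem gives $\int_{\partial\Omega_k}|w|^2\le C\|w\|^2_{H^1}\le Ck^d$. Together with (3.4)–(3.6), this shows that $v_k(x)=w(kx)$ satisfies the hypotheses of Lemma 3.5. Hence $\int_{\Omega_k}we^{-i\xi_l\cdot x}=o(k^d)$ for each $l$.

The spectrum of $\chi$ lies within $k^{-1/4}$ of $0$, and $\|\chi-1_{\Omega_k}\|_2^2=o(k^d)$. Therefore
$$\langle w,\tilde u\rangle_{\mathcal H}=\sum_l\frac{\overline{u_l}}{\rho(\xi_l)}\int_{\Omega_k}we^{-i\xi_l\cdot x}+o(k^d)=o(k^d).$$
The first inequality in (3.4) now gives
$$\|w\|_{\mathcal H}^2=\|u^\sharp\|_{\mathcal H}^2-\|\tilde u\|_{\mathcal H}^2-2\operatorname{Re}\langle w,\tilde u\rangle_{\mathcal H}\le o(k^d).$$
The random events used do not depend on $\lambda$. The argument applies to every sequence of configurations in those events and every admissible sequence of $\lambda$, which gives the stated uniformity. ∎

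### 3.4 Collapse Below the Threshold

By (2.3), it suffices to construct an almost feasible function of small norm. We switch the wave off in a boundary layer and then cancel the resulting residual on $X$. The difficulty is that $\mathcal P$ cannot be inverted near the zeros of $p$. We will show that the required correction can be kept away from those frequencies.

By linearity, it suffices to treat one wave $u=e^{i\xi_0\cdot x}$. For truncated features, increase $\theta<1$ if necessary so that $\xi_0$ is interior to $\theta^{1/d}S$. Choose $r<1$ and $\mu$ with
$$\theta s_*<\mu<r^ds_*.$$
We may assume that $X\subset\Xi$, where $\Xi$ is a Poisson process of intensity $\mu$ on $\mathbb R^d$.

We use sampling coordinates throughout, keeping the names $p$ and $\xi_0$. Then $p$ has coefficients $O(n^C)$ and $\sup_{S_*}|p|\ge c$. Moreover, $\xi_0$ converges to an interior point $\zeta_0$ of $rS_*$.

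**Lemma 3.6.** *Let $\varepsilon\in(0,1)$, and let $Q$ be an axis-parallel cube of side $\ell=n^{A'}$, with $A'\ge2$ fixed. For large $k$ there exist:*

- *a set $\Lambda\subset rS_*$ with $\xi_0\in\Lambda$ and $|\Lambda|\le n^C$;*
- *weights $0<\beta_\omega\le k^\varepsilon$ for $\omega\in\Lambda$, with $\beta_{\xi_0}=1$;*
- *a random $\Lambda\times\Lambda$ matrix $\mathbf T$, determined by $\Xi\cap Q$ and independent auxiliary randomness,*

*such that $\mathbb E\mathbf T=\mathbf I$, $\|\mathbf T\|\le2|\Lambda|$, and*
$$\sum_{\omega\in\Lambda}\beta_\omega(\mathbf T\mathbf a)_\omega e^{i\omega\cdot x}=0\qquad\text{for all }x\in\Xi\cap Q,\ \mathbf a\in\mathbb C^\Lambda.\tag{3.7}$$
*The set and the weights are deterministic and do not depend on the position of $Q$.*

*Proof.* Choose a small closed ball $S''$ centered at $\zeta_0$, and a finite union of closed cubes $S'$ disjoint from it, with
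$$|S'|<(2\pi)^d\mu<|S'|+|S''|.$$
We can arrange that both sets lie at distance greater than $\operatorname{diam}S''$ from the complement of $rS_*$. Let $\Lambda_0=(S'\cup S'')\cap\frac{2\pi}{\ell}\mathbb Z^d$, and identify $Q$ with the torus $\mathbb R^d/\ell\mathbb Z^d$.

Let $\mathcal E$ be the event that $|\Xi\cap Q|<|\Lambda_0|$ and that every trigonometric polynomial $F$ with frequencies in $\Lambda_0\cap S'$ satisfies
$$\|F\|_\infty^2\le k^\varepsilon\sum_{x\in\Xi\cap Q}|F(x)|^2.\tag{3.8}$$
This event is invariant under translations of the torus, and it holds w.h.p. The first condition follows from the law of large numbers. For the second, use Lemma 3.3 with $b=1$ and $U=0$ on a small neighborhood of $S'$, together with a union bound over unit cubes. The windows embed in the torus because $4W<\ell$. Applying the bound to $F\phi((\cdot-x)/n)/\phi(0)$ at a maximum point $x$ of $|F|$ gives
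$$\|F\|_\infty^2\le Ck^{-1+\varepsilon/2}\Big(n^d\|F\|_\infty^2+k\sum_{\Xi\cap Q}|F|^2\Big),$$
which implies (3.8).

Condition on $\mathcal E$. Let $\mathbf f\in\mathbb C^{\Lambda_0}$ be a standard complex Gaussian vector in the null space of the matrix $(e^{i\omega\cdot x})_{x\in\Xi\cap Q,\ \omega\in\Lambda_0}$. Each maximal minor of this matrix is a nonzero analytic function of the points. So, almost surely, deleting any column preserves full row rank, and every $f_\omega$ is nonzero.

On $\Xi\cap Q$, the parts of $\sum f_\omega e^{i\omega\cdot x}$ with frequencies in $S'$ and $S''$ cancel. Thus (3.8) gives
$$\sum_{\omega\in S'}|f_\omega|^2\le k^\varepsilon n^C\sum_{\omega\in S''}|f_\omega|^2.\tag{3.9}$$

On the hyperplane $\sum_\omega t_\omega=0$, consider the finite, differentiable, convex function
$$\Phi(\mathbf t)=\mathbb E\Big[\log\frac{\sum_\omega e^{t_\omega}|f_\omega|^2}{\sum_\omega|f_\omega|^2}\ \Big|\ \mathcal E\Big].$$
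For $\mathbf t\ne0$, we have $\Phi(s\mathbf t)/s\to\max_\omega t_\omega>0$ as $s\to\infty$. Hence $\Phi$ has a minimizer $\mathbf t$. Put $\beta_\omega=e^{-t_\omega/2}$, and let $\mathbf z$ be the vector $(f_\omega/\beta_\omega)$ divided by its length.

The first-order condition gives $\mathbb E[|z_\omega|^2\mid\mathcal E]=1/|\Lambda_0|$. By translation invariance, the law of $\mathbf z$ is unchanged when each $z_\omega$ is multiplied by $e^{i\omega\cdot x}$. So the off-diagonal second moments vanish, and
$$\mathbf T=\frac{|\Lambda_0|}{\mathbb P(\mathcal E)}\,1_{\mathcal E}\,\mathbf z\mathbf z^*$$
has mean $\mathbf I$, has norm at most $2|\Lambda_0|$, and satisfies (3.7) on $\Lambda_0$.

Inequality (3.9) is homogeneous, so it holds with $\beta_\omega z_\omega$ in place of $f_\omega$. Taking expectations gives $\sum_{S'}\beta_\omega^2\le k^\varepsilon n^C\sum_{S''}\beta_\omega^2$. Let $\omega_1$ maximize $\beta_\omega$ over $\Lambda_0\cap S''$, and rescale the weights so that $\beta_{\omega_1}=1$. All weights are then at most $k^\varepsilon$. Finally, translate all frequencies by $\xi_0-\omega_1$. This keeps them in $rS_*$ and preserves (3.7). ∎

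**Proof of Theorems 3.1(i) and 3.2(i).** Put $\alpha=r^2$ for Gaussian features and $\alpha=0$ for truncated features. Then
$$1/\rho\le Ck^{2\alpha}\quad\text{within distance }2/n\text{ of }rS_*.\tag{3.10}$$
Fix $\varepsilon>0$ with $\alpha+5\varepsilon<1$, and set
$$R=k^{\alpha+5\varepsilon},\qquad h_0=k^\varepsilon/R,\qquad J=\lceil n^{A+1}\rceil,\qquad h=\frac1{nJ},\qquad\ell=n^{3A+5}.$$

*Step 1: a random matrix field.* For $j\in\mathbb Z^d$, let $Q^j$ be the cube of side $\ell$ centered at $\ell j/3$. Let $\psi_j$ be the convolution of $\phi_h$ with the indicator of the concentric cube of side $\ell/3$. Then
$$\sum_j\psi_j=1,\qquad\sum_j|\psi_j|\le C,\qquad\sum_{j:\,x\notin Q^j}|\psi_j(x)|\le e^{-n^{A+1}}.\tag{3.11}$$
If $Q^j$ meets $\Omega'$, take $\mathbf T_j$ from Lemma 3.6, with fresh auxiliary randomness. There are at most $k^{d+1}$ such indices. For the others put $\mathbf T_j=\mathbf I$. Define
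$$\mathbf N(x)=\sum_j\psi_j(x)(\mathbf T_j-\mathbf I),\qquad(\mathcal R\mathbf a)(x)=\sum_{\omega\in\Lambda}\beta_\omega a_\omega(x)e^{i\omega\cdot x}.$$
Multiplication by $\mathbf N$ has norm at most $n^C$ on $L^2(\mathbb R^d;\mathbb C^\Lambda)$ and enlarges spectra by at most $h$. By (3.7) and (3.11), every continuous $\mathbf a$ satisfies
$$|\mathcal R(\mathbf a+\mathbf N\mathbf a)(x)|\le k^Ce^{-n^{A+1}}|\mathbf a(x)|,\qquad x\in X.\tag{3.12}$$

*Step 2: frequencies near the zeros of $p$.* Take compactly supported cutoffs $\chi_0,\chi_1$ of Gevrey order $2$, with values in $[0,1]$. Let $\chi_0=1$ on $[-1,1]$ and $\chi_1=1$ near $S_*$. Define
$$m=\chi_1\,\chi_0(k^{2\varepsilon}|p|^2),\qquad q=\chi_1\,\frac{1-\chi_0(k^{2\varepsilon}|p|^2)^2}{p}.$$
Then $|q|\le k^\varepsilon$, and $pq=1-m^2$ near $S_*$. Applying (A.3) to the sublevel sets of $p$ gives $\|m\|_2^2\le k^{-c}$.

The derivatives of order $\gamma$ of $m$ and $q$ are bounded by $k^Ck^{5\varepsilon|\gamma|/2}(\gamma!)^2$. So their convolution kernels have negligible $L^1$ norm outside the ball of radius $k^{3\varepsilon}$.

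Let $\mathbf p,\mathbf m,\mathbf q$ be the diagonal operators with entries $p(\omega+\mathsf D)$, $m(\omega+\mathsf D)$ and $q(\omega+\mathsf D)$. Note that $\mathcal P\mathcal R=\mathcal R\mathbf p$. We claim that w.h.p.
$$\|\mathbf m\mathbf N\mathbf m\|\le\tfrac12.\tag{3.13}$$

The $(\omega,\omega')$ entry of this operator is $\sum_jt_jA_j$, where
$$t_j=(\mathbf T_j-\mathbf I)_{\omega\omega'},\qquad A_j=m(\omega+\mathsf D)\,\psi_j\,m(\omega'+\mathsf D),$$
and the sum is over the cubes meeting $\Omega'$. The $t_j$ are centered and bounded by $n^C$. They are independent within each of the $3^d$ residue classes of $j$ modulo $3$.

The squared Hilbert–Schmidt norm of $|\psi_j|^{1/2}m(\omega+\mathsf D)$ is at most $\vartheta:=C\ell^d\|m\|_2^2\le k^{-c}$, and the same holds for $\omega'$. Consequently
$$A_jA_j^*\preceq\vartheta\,m(\omega+\mathsf D)|\psi_j|m(\omega+\mathsf D).$$
Thus $\sum A_jA_j^*$ has norm at most $C\vartheta$ and trace at most $k^{d+1}\vartheta^2$. The same bounds hold for $\sum A_j^*A_j$. For each residue class and each fixed integer $s\ge1$, (A.4) gives
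$$\mathbb E\Big\|\sum_jt_jA_j\Big\|^{2s}\le C_s\,n^{Cs}k^{d+1}\vartheta^{s+1}.$$
For large $s$, Markov's inequality and a union bound show that w.h.p. all these sums have norm below $(2\cdot3^d|\Lambda|)^{-1}$. This proves (3.13).

*Step 3: the construction.* Let
$$\chi=\phi_{h_0}*1_{\{\operatorname{dist}(\cdot,\partial\Omega')\le R\}},\qquad\text{so that}\quad\|\chi\|_2^2\le n^Ck^{d-1}R.$$
Let $\mathbf g$ have $\xi_0$-component $p(\xi_0+\mathsf D)\chi$ and all other components zero. Then $\mathcal P(\chi u)=\mathcal R\mathbf g$. Since $p(\xi_0)=0$, we have $\|\mathbf g\|_2\le n^Ch_0\|\chi\|_2$, and $\mathbf g$ is negligible within distance $R/2$ of $\partial\Omega'$. Define
$$\mathbf a=\sum_{j=0}^{J-1}(-\mathbf m^2\mathbf N)^j\mathbf g,\qquad\mathbf r=(-\mathbf m^2\mathbf N)^J\mathbf g,\qquad v=\chi u+\mathcal R\,\mathbf q\mathbf N\mathbf a .$$
For $j\ge1$ we have $(\mathbf m^2\mathbf N)^j=\mathbf m(\mathbf m\mathbf N\mathbf m)^{j-1}\mathbf m\mathbf N$. Hence (3.13) gives
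$$\|\mathbf a\|_2\le n^C\|\mathbf g\|_2,\qquad\|\mathbf r\|_2\le n^C2^{-J}\|\mathbf g\|_2.$$
The spectra of $\mathbf a$, $\mathbf N\mathbf a$ and $\mathbf r$ lie within $h_0+Jh\le2/n$ of the origin. In particular, their suprema are bounded by constant multiples of their $L^2$ norms.

*Step 4: $v$ is almost feasible.* The series telescopes to $\mathbf a+\mathbf m^2\mathbf N\mathbf a=\mathbf g-\mathbf r$. Therefore
$$\mathcal Pv=\mathcal R\big(\mathbf g+(\mathbf I-\mathbf m^2)\mathbf N\mathbf a\big)=\mathcal R(\mathbf a+\mathbf N\mathbf a+\mathbf r).$$
By (3.12) and the choice of $J$, this is at most $e^{-cn^{A+1}}$ in modulus on $X$.

For the boundary conditions, truncate the kernels of $\mathbf m$ and $\mathbf q$ at radius $k^{3\varepsilon}$, and set $\mathbf g$ to zero within $R/2$ of $\partial\Omega'$. Each change is negligible and is amplified by at most $e^{n^C}$. So $\mathbf q\mathbf N\mathbf a$ changes negligibly in $L^2$.

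The modified function vanishes within $R/4$ of $\partial\Omega'$, because $(2J+1)k^{3\varepsilon}=o(R)$. Thus $\mathbf q\mathbf N\mathbf a$ has negligible $L^2$ norm there. It equals its own convolution with $\phi$, so its values and derivatives of fixed order on $\partial\Omega'$ are negligible. The same is true of $\chi-1$. Hence $\mathcal B(v-u)$ is negligible, and $v$ is almost feasible.

*Step 5: the norm.* By (3.10) and the bounds on $\beta_\omega$, $q$ and $\mathbf g$,
$$\|\mathcal R\mathbf q\mathbf N\mathbf a\|_{\mathcal H}\le n^Ck^{\alpha+2\varepsilon}h_0\|\chi\|_2=n^Ck^{-2\varepsilon}\|\chi\|_2.$$
Also $\|\chi u\|_{\mathcal H}\le n^C\|\chi\|_2$, since $1/\rho$ is bounded within $h_0$ of $\xi_0$. Now (2.3) yields
$$\|u^\sharp\|_k^2\le\|u^\sharp\|^2_{\mathcal H}\le k^{d-1+\alpha+6\varepsilon}.$$
Taking $\varepsilon$ small and $r$ close to $\theta^{1/d}$ completes the proof. ∎

### 3.5 Finitely Many Product Features

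**Corollary 3.7.** *For any given sequence $\lambda=\lambda(k)$ allowed in Theorem 3.1 or 3.2, the conclusions hold for the network (2.1), trained by the same rule, provided*
$$\min(N_x,N_t)\ge\begin{cases}k^C(1+\lambda)^4,&\lambda<\infty,\\ \exp((\log k)^C),&\lambda=\infty,\end{cases}$$
*where $C$ is a sufficiently large constant.*

*Proof.* Put $N_0=\min(N_x,N_t)$. The empirical kernel is a product of two independent sample means and has expectation $K$. Each fixed derivative of it has variance $O(1/N_0)$, uniformly in its arguments.

The trained network is $\mathbf k_N(x)^*\varphi(\mathbf G_N)\mathbf y$. Here the vector $\mathbf k_N(x)$ and the Gram matrix $\mathbf G_N$ have $k^{O(1)}$ entries, each a fixed combination of such derivatives. We have $|\varphi|\le\lambda$ and $|\varphi'|\le\lambda^2$. A Lipschitz function acts on Hermitian matrices with the same Lipschitz constant in the Frobenius norm. So w.h.p. the network is within $k^{O(1)}(1+\lambda)^2N_0^{-1/2}\le1$ of $u^\sharp$ in $L^2(\Omega_k)$.

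For $\lambda=\infty$, restrict to the range of $\mathcal A$, which contains $\mathbf y$ and the range of $\mathbf G_N$. On this space Lemma 2.1 gives $\mathcal A\mathcal A^*\succeq e^{-2n^A}$, so w.h.p. $\mathbf G_N\succeq\frac12e^{-2n^A}$. The same argument applies with $\varphi(s)=1/s$. ∎

We close the section with three remarks.

**Remark 3.8 (Labeled data need no logarithm).** Suppose the values of $u$ on $X$ were given in place of the PDE constraints. Minimum-norm Gaussian interpolation would then converge as soon as $M/k^d\to\infty$.

Indeed, the proof of Lemma 2.1 still gives $\|u^\sharp\|_{\mathcal H}\le\|\tilde u\|_{\mathcal H}+1$, and $w=u^\sharp-\tilde u$ is negligible on $X$. For fixed $\delta$, the cubes of side $\delta$ that miss $X$ have total volume $o(k^d)$. On the others, the gradient bound from Sobolev embedding gives an $L^1$ contribution $O(\delta k^d)$. So $\|w\|_{L^1(\Omega_k)}=o(k^d)$, and the last step of Section 3.3 applies. The factor $(\log k)^{d/2}$ is thus the cost of carrying the solution inward from the boundary.

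**Remark 3.9 (The exponent $2$ in $\lambda$ is needed).** Suppose $\lambda\le k^b$ with $0<b<2$. Use $v=\chi u$ from Section 3.4, with $R=k^{b/2+2\varepsilon}$ and no correction. Each unit ball w.h.p. contains at most $n^C$ points, and $\mathcal Pv$ is band-limited. Hence $\sum_X|\mathcal Pv|^2\le n^Ch_0^2\|\chi\|_2^2$, and (2.2) gives collapse for every $M$ in our range.

**Remark 3.10 (Choice of features).** For fixed scales, the Gaussian threshold is proportional to $\sigma_1\cdots\sigma_d$. Replacing separate scales by their maximum $\sigma$ multiplies it by $\sigma^d/(\sigma_1\cdots\sigma_d)$. This quantifies one benefit of the separate scales proposed in [4]. Truncation lowers the threshold by a factor of order $(\log k)^{d/2}$, however small the fixed probability mass it discards.

## 4. Conclusions

For plane-wave solutions of the three benchmarks, very wide PIRFNs pass from total collapse to convergence at an explicit number of random collocation points. The collapse occurs in a convex problem solved exactly, so it is a property of minimum-norm selection. The threshold depends on the frequency density through its level set at height $k^{-2}$, which gives a concrete reason to truncate Gaussian features.

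The results are asymptotic. They assume constant coefficients, a box, a fine boundary grid, and a common scaling of all frequencies. Widths comparable to $M$, training with Adam or L-BFGS, variable coefficients, and the critical window $M/M_*\to1$ remain open.

## Appendix A. Some Useful Inequalities

**Mecke formula** [12, Theorem 4.1]. For a Poisson process $\Xi$ of intensity $\mu$ on a set $Q$, and measurable $F\ge0$,
$$\mathbb E\sum_{z\in\Xi}F(z,\Xi\setminus z)=\mu\int_Q\mathbb EF(x,\Xi)\,dx.\tag{A.1}$$

**Poisson concentration** (a consequence of [22, Proposition 3.1]). Let $G$ be a function of a Poisson process whose expected number of points is $\bar N$. Suppose that adding a point changes $G$ by at most $\beta$. Then
$$\mathbb P(|G-\mathbb EG|>t\beta)\le2e^{-t^2/(4\bar N)},\qquad0\le t\le\bar N.\tag{A.2}$$

**Remez inequality** [3]. Let $E\subset\mathbb R^d$ be a convex body and let $E'\subset E$ have positive volume. For a polynomial $f$ of degree at most $r$,
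$$\sup_E|f|\le\Big(\frac{4d|E|}{|E'|}\Big)^r\sup_{E'}|f|.\tag{A.3}$$
The complex case follows by taking the real part of a unimodular multiple of $f$.

**Noncommutative Khintchine inequality** ([15], with symmetrization). Let $t_j$ be finitely many independent centered variables with $|t_j|\le\beta$, and let $A_j$ be Hilbert–Schmidt operators. For each integer $s\ge1$,
$$\mathbb E\Big\|\sum_jt_jA_j\Big\|^{2s}\le C_s\beta^{2s}\Big[\operatorname{tr}\Big(\sum_jA_jA_j^*\Big)^s+\operatorname{tr}\Big(\sum_jA_j^*A_j\Big)^s\Big].\tag{A.4}$$
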